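\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\FrN}[1]{\|#1\|_{\mathrm F}}

\title{Unitary Designs in Doubly Logarithmic Depth\\ from Independent and Identically Distributed Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fefferman, Ghosh and Zhan used anti-concentration to show that independent Haar random gates need depth $\Omega(\log\eps^{-1})$ to form an $\eps$-approximate unitary design, on every architecture. We show that the bound fails by an exponential margin for other independent, anti-concentrated gates. We give a two-qubit gate with two random angles whose independent copies, on a suitable long-range architecture without ancillas, form an $n$-qubit $t$-design with relative error $\eps$ in depth $O(t\log t+\log\log(n/\eps))$, for all $t\geq2$ and $2^{-n/\log t}\leq\eps\leq1/2$. The same method gives:
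\begin{itemize}
\item A dichotomy for universal gate distributions that are invariant under single-qubit unitaries and qubit permutations. For fixed $t\geq2$ and $2^{-n}\leq\eps\leq1/2$, the optimal depth over all architectures is $\Theta(\log(n/\eps))$ or $\Theta(\log\log(n/\eps))$, and a second moment of one gate decides which. The fast case occurs for three-qubit gates and never for two-qubit gates;
\item Random circuits in which every input qubit influences every output qubit, but typically by an amount doubly exponentially small in the depth.
\end{itemize}
\end{abstract}

\section{Introduction}

A basic measure of how fast a random circuit scrambles is the depth at which it becomes an approximate unitary $t$-design. For Haar random gates and fixed $t$, depth $O(\log(n/\eps))$ is enough on $n$ qubits, already on a line \cite{SHH25,Li26}. Better connectivity does not help. Fefferman, Ghosh and Zhan \cite{FGZ24} proved that on any architecture an input qubit typically has influence at least $2^{-O(D)}$ on an output qubit $D$ gates away, and deduced that a $2$-design needs depth $\Omega(\log\eps^{-1})$. A lower bound of $\Omega(\log n)$ for relative error follows from \cite{DHB22}.

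Purpose-built circuits reach depth $O(\log\log(n/\eps))$ \cite{SHH25,CSBH25,DCM26}. In \cite{FGZ24} the first such construction is reconciled with the lower bound on two grounds: its gates are dependent, and they are not anti-concentrated. Cui, Schuster, Brand\~ao and Huang \cite{CSBH25} cite these lower bounds as the reason that faster designs require highly structured ensembles. This raises the question of whether the bounds of \cite{FGZ24} extend to all independent, anti-concentrated gates.

We show that they do not. Let $\mu_0$ be the distribution of the two-qubit gate
\begin{equation}\label{eq:gate}
G=(H\otimes H)\cdot \mathrm{CZ}\cdot(e^{i\alpha Z}\otimes e^{i\beta Z}),
\end{equation}
where $H$ is the Hadamard gate and $\alpha,\beta$ are independent uniform angles.

\begin{theorem}\label{thm:main}
Let $n,t\geq2$ and $2^{-n/\log t}\leq\eps\leq1/2$. There is an architecture on $n$ qubits, with long-range gates and no ancillas, of depth
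\[O\big(t\log t+\log\log(n/\eps)\big),\]
on which independent gates drawn from $\mu_0$ form a $t$-design with relative error $\eps$.
\end{theorem}

Several comments help to place the theorem.
\begin{itemize}
\item For fixed $t$ the depth is optimal up to a constant factor. See \cite{CSBH25} or Proposition~\ref{prop:lower}.
\item The distribution $\mu_0$ satisfies an anti-concentration inequality of the form proved in \cite{FGZ24}, for every polynomial that does not vanish on its support. The step of \cite{FGZ24} that fails is the non-vanishing of one determinant. Section~\ref{sect:gate} explains both points.
\item Extra randomness destroys the speed-up. If Haar random single-qubit gates are inserted before every gate, then any circuit of independent two-qubit gates needs depth $\Omega(\log(n/\eps))$; see Section~\ref{sect:dich}.
\item The architecture depends on $n$, $t$ and $\eps$. It is built from blocks, expanders and a random wiring that is chosen once and then fixed. Our constants are very large, and we make no claim about other architectures.
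\end{itemize}

\subsection{Applications}

\subsubsection{Which gates obey the logarithmic lower bound}

For a $k$-qubit unitary $G$ and a Pauli string $P$ of weight one, let
\[p(G,P)=\sum_{P'\text{ of weight one}}\big(2^{-k}\Tr[P'GPG^\dagger]\big)^2.\]
This is the fraction of $GPG^\dagger$ that still has weight one. Call a distribution $\mu$ on $k$-qubit gates \emph{locally invariant} if it is unchanged by multiplication, on either side, by single-qubit unitaries and by permutations of the qubits. Then $p(\mu)=\E_{G\sim\mu}[p(G,P)]$ does not depend on $P$. Call $\mu$ \emph{universal} if its support generates a dense subgroup of the unitary group modulo phases. Within this class, $p(\mu)$ determines how far the lower bound extends.

\begin{theorem}\label{thm:dich}
Fix $t,k\geq2$ and a locally invariant, universal distribution $\mu$ on $k$-qubit gates. For large $n$ and $2^{-n}\leq\eps\leq1/2$, the least depth of an $n$-qubit architecture on which independent gates from $\mu$ form an $\eps$-approximate $t$-design is
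\[\Theta\big(\log(n/\eps)\big)\quad\text{if }p(\mu)>0,\qquad\qquad\Theta\big(\log\log(n/\eps)\big)\quad\text{if }p(\mu)=0.\]
This holds for both relative and diamond-norm error, with constants depending on $\mu$ and $t$. For $k=2$ we always have $p(\mu)\geq1/3$. For $k=3$ both cases occur.
\end{theorem}

\subsubsection{Doubly exponentially small influence}

The influence bound of \cite{FGZ24} also fails for $\mu_0$, and it fails for every pair of qubits.

\begin{theorem}\label{thm:influence}
For every $n\geq2$ there is an $n$-qubit circuit $\mc C$ of depth $D=O(\log n)$, with independent gates from $\mu_0$, that has the following property. Choose an input qubit and an output qubit, fix any state of the other inputs, and let $\Phi_{\mc C}$ be the resulting single-qubit channel. Then $\Phi_{\mc C}$ is almost surely not constant. However, with probability at least $1-18\cdot2^{-n/2}$, all states $\rho,\rho'$ satisfy
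\[\FrN{\Phi_{\mc C}(\rho)-\Phi_{\mc C}(\rho')}\leq2^{-n/4}\FrN{\rho-\rho'}=2^{-2^{\Omega(D)}}\FrN{\rho-\rho'}.\]
\end{theorem}

\subsubsection{Ancilla-free designs with two kinds of gates}

If the gates need not be identically distributed, a theorem of Li \cite{Li26} lets us remove the factor $\log t$.

\begin{theorem}\label{thm:two}
In the setting of Theorem~\ref{thm:main}, assume also that $n\geq C\log t$ for a large absolute constant $C$. If prescribed positions of the architecture may hold independent Haar random two-qubit gates in place of gates from $\mu_0$, then depth $O(t+\log\log(n/\eps))$ suffices.
\end{theorem}

\subsection{Main Technical Tool: Exponential Contraction at Logarithmic Depth}

A \emph{$\mu$-circuit} is a fixed architecture filled with independent gates from $\mu$. For a random unitary $U$, let $\lambda_t(U)$ be the operator-norm distance between its $t$-th moment operator and that of the Haar measure.

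\begin{definition}\label{def:good}
A distribution $\mu$ on $k$-qubit gates, $k\geq2$, is \emph{gapped} if some $\mu$-circuit $U$ on $k$ qubits has $\sup_t\lambda_t(U)<1$. It is \emph{branching} if some $\mu$-circuit $B$, on some number $r$ of qubits, almost surely satisfies $p(B,P)=0$ for all $P$ of weight one. We call $B$ the \emph{gadget}.
\end{definition}

\begin{theorem}\label{thm:tool}
Let $\mu$ be a gapped and branching distribution on $k$-qubit gates. For all $N\geq k$ and $t\geq2$ there is a $\mu$-circuit $U$ on $N$ qubits, of depth $O_\mu(\log(2+N/\log t))$, with
\[\lambda_t(U)\leq2^{-N/\log t}.\]
\end{theorem}

For comparison, a constant spectral gap per layer gives only $\lambda_t\leq N^{-\Omega(1)}$ at depth $\Theta(\log N)$. We prove Theorem~\ref{thm:main} for every gapped and branching distribution.

\subsection{Related Works}

Designs of doubly logarithmic depth were first built with ancillas \cite{SHH25,CSBH25,ZVGB25}. With ancillas and inverse polynomial error, depth $O(\log t+\log\log n)$ is now known \cite{Li26}. The closest earlier work is that of Du, Cheng and Ma \cite{DCM26}. Their structured circuits use no ancillas and have depth $O(t\log t\,(\log t+\log\log n))$ at inverse polynomial error. Theorems~\ref{thm:main} and~\ref{thm:two} turn this product into a sum, and the first does so with identically distributed gates.

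Additive bounds with a single logarithm are known on a line: $O(t\log t+\log(n/\eps))$ by Liu and Helsen \cite{LH26}, and $\Theta(t+\log(n/\eps))$ for Haar random brickwork circuits by Li \cite{Li26}, over an exponential range of $t$. For orders polynomial in $n$, depth $\Theta(t/\log n)$ is achieved in \cite{HO26}, which also identifies weakly entangling Haar gates as an obstacle. Our bounds are of interest for smaller orders, such as $t=o(\log n)$.

Non-Haar gates were known to match or improve the spectral gaps of Haar gates \cite{SKM24,KLL24,YSMY25}, and deleting gates was known to be able to reduce the design error \cite{BAC25}. We are not aware of an earlier circuit of independent and identically distributed local gates that forms a design in depth $o(\log n)$.

Several of our ideas have known sources. Forcing every trail through a circuit to be large is the wide-trail strategy of Daemen and Rijmen \cite{DR01}; see \cite{LPTV23} for $t$-wise independence of block ciphers of this type. The near-orthogonality of permutation operators is used as in \cite{BHH16}. We rely on the gluing lemma of \cite{SHH25} and on the constant spectral gap of Baer and Haah \cite{BH26}. Our lower bounds adapt the swap test of \cite{FGZ24} and the lightcone test of \cite{CSBH25}.

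\section{Technical Overview}

\subsection{Ruling Out Thin Trails}

Expand the evolution of an operator as a sum over sequences of Pauli strings, and call the sequence of supports a trail. Under Haar random gates a trail keeps weight one with constant probability per layer. This leaves a signal of size $2^{-O(D)}$.

A branching gadget forbids such trails. Whenever a trail touches the gadget, it occupies at least three of its input and output wires. Under a random wiring, a small trail can meet this requirement only by growing exponentially in one direction of time. After logarithmically many layers, every nonempty trail has therefore occupied a constant fraction of the wires at some moment.

\subsection{Suppressing Thick Trails}

In the $t$-th moment there are $t!$ invariant operators, one for each permutation $\sigma$, and supports can be measured relative to any of them. We group the qubits into $m$ bundles of size $\Theta(\log t)$, on which the permutations are nearly orthogonal. An approximately Haar random unitary on two bundles then behaves like a test that they carry the same permutation.

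We run these tests along the edges of an expander. Up to an error exponentially small in $m$, what survives agrees with a single permutation on almost all bundles. Alternating this filter with branching gadgets leaves only the invariant operators.

\subsection{From Contraction to Relative Error}

The usual conversion from $\lambda_t$ to relative error loses a factor $4^{Nt}$ on $N$ qubits. We place a circuit of depth $O(t\log t)$ at each end, which reduces the loss to about $2^{N/\log t}$. Theorem~\ref{thm:tool} pays for this loss. Gluing blocks of $N=O(\log t\cdot\log(n/\eps))$ qubits then gives Theorem~\ref{thm:main}.

\section{Preliminaries}

Logarithms are to base $2$. An architecture of depth $D$ is a sequence of $D$ layers, each consisting of disjoint ordered $k$-tuples of qubits. Qubits may idle, and a tuple may recur in different layers. Implied constants may depend on the gate distribution $\mu$.

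\subsection{Moment Operators}

For a random unitary $U$ on $N$ qubits let
\[\M_U(A)=\E\big[U^{\otimes t}A(U^\dagger)^{\otimes t}\big].\]
We regard $\M_U$ as a linear map on the space of operators with the normalized trace inner product. It is a contraction, and its adjoint is $\M_U^*=\M_{U^\dagger}$. For Haar random $U$ it is the orthogonal projector $\Pi$ onto the span of the operators that permute the $t$ copies. We write $\Pi_S$ for the moment operator of a Haar random unitary on a subset $S$ of the qubits.

Since $\M_U\Pi=\Pi\M_U=\Pi$, the quantity
\[\lambda_t(U)=\|\M_U-\Pi\|=\|\M_U(I-\Pi)\|\]
is submultiplicative over products of independent unitaries.

Write $\Psi\preceq\Psi'$ if $\Psi'-\Psi$ is completely positive. We say that $U$ is a $t$-design with \emph{relative error} $\eps$ if $(1-\eps)\Pi\preceq\M_U\preceq(1+\eps)\Pi$. This implies the condition $\|\M_U-\Pi\|_\diamond\leq\eps$ used in \cite{FGZ24}.

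\begin{lemma}\label{lem:basic}
If $U$ has relative error $\eps>0$, then $\lambda_t(U)\leq\eps$. If $U'$ is independent of $U$ and has relative error $\eps'$, then $U'U$ has relative error $\eps\eps'$.
\end{lemma}
\begin{proof}
The map $\Psi=(\M_U-(1-\eps)\Pi)/\eps$ is a unital channel, hence a contraction, and $\M_U-\Pi=\eps\Psi(I-\Pi)$. For the second claim, compose the completely positive maps $\eps'\Pi\pm(\M_{U'}-\Pi)$ and $\eps\Pi+(\M_U-\Pi)$. The result is $\eps\eps'\Pi\pm(\M_{U'U}-\Pi)$.
\end{proof}

We use the following known results.

\begin{proposition}\label{prop:known}
There is an absolute constant $c_0\geq1$ such that the following hold for all $t$.
\begin{enumerate}[(a)]
\item \textup{\cite{BHH16}} If $U$ acts on $N$ qubits and $\lambda_t(U)\leq4^{-Nt}\eps$, then $U$ has relative error $\eps$.
\item \textup{\cite{SHH25}} If $A,B,C$ are disjoint sets of qubits and $\zeta=c_0t^22^{-|B|}\leq1$, then
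\[(1-\zeta)\Pi_{ABC}\preceq\Pi_{BC}\Pi_{AB}\preceq(1+\zeta)\Pi_{ABC}.\]
\item \textup{\cite[Theorem 1.3]{BH26}} The two-layer brickwork circuit of Haar random two-qubit gates, on a line of any length, has $\lambda_t\leq1-2^{-53}$.
\end{enumerate}
\end{proposition}

\begin{lemma}[Gluing, as in \cite{SHH25}]\label{lem:glue}
Split the qubits into $m\geq2$ patches of size at least $b$, and let $c_0t^22^{-b}\leq\zeta\leq1$. Apply independent $t$-designs of relative error $\zeta$ to the pairs of patches $(1,2),(3,4),\ldots$, and then to $(2,3),(4,5),\ldots$. The resulting unitary $U$ satisfies
\[(1-\zeta)^{2m}\Pi\preceq\M_U\preceq(1+\zeta)^{2m}\Pi.\]
In particular, if $\eps\leq1$ and $\zeta\leq\eps/(4m)$, then $U$ has relative error $\eps$.
\end{lemma}
\begin{proof}
Replace each of the $m-1$ designs by a Haar random unitary, at the cost of a factor $1\pm\zeta$ each. The moment operator becomes $\cdots\Pi_{45}(\Pi_{23}\Pi_{12})\Pi_{34}\cdots$. Apply Proposition~\ref{prop:known}(b) $m-2$ times, working outwards from the parentheses.
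\end{proof}

\subsection{Gapped Distributions}

\begin{lemma}\label{lem:gap}
Let $\mu$ be gapped, $N\geq k$ and $0<\eta\leq1/2$. Some $\mu$-circuit on $N$ qubits of depth $O(\log\eta^{-1})$ has $\lambda_t\leq\eta$ for all $t$. Consequently, relative error $\zeta\leq1$ is achieved in depth $O(Nt+\log\zeta^{-1})$.
\end{lemma}
\begin{proof}
First place a Haar random gate on every interval of $k$ consecutive qubits, in $k$ layers according to the left endpoint modulo $k$. The moment operators $P_1,\ldots,P_k$ of the layers are orthogonal projectors. Let $v_0$ be a unit vector with $\Pi v_0=0$, and put $v_a=P_av_{a-1}$ and $\gamma=1-\|v_k\|^2$. Then $\sum_a\|v_a-v_{a-1}\|^2=\gamma$, so $\|v_a-v_0\|\leq\sqrt{k\gamma}$ for all $a$.

Assign each pair of neighboring qubits to a layer that has an interval containing it. This writes the two-qubit brickwork moment operator as a product of $2k$ projectors, each of which fixes some $v_a$. The product moves $v_0$ by at most $2k\sqrt{k\gamma}$, so Proposition~\ref{prop:known}(c) gives $2k\sqrt{k\gamma}\geq2^{-53}$. Hence $\|P_k\cdots P_1-\Pi\|\leq1-g$ for some $g>0$ depending only on $k$.

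Now replace the Haar gate on each interval $S$ by a constant number of repetitions of the $k$-qubit circuit from Definition~\ref{def:good}. The new moment operator is $\Pi_S+E_S$, where $\Pi_SE_S=E_S\Pi_S=0$ and $\|E_S\|\leq g/(2k)$. A tensor product of such operators is block diagonal with respect to the projectors $\Pi_S$ and $I-\Pi_S$. It therefore differs from $\bigotimes_S\Pi_S$ by at most $g/(2k)$, whatever the number of factors. The new circuit has $\lambda_t\leq1-g/2$. Repeating it proves the first claim, and Proposition~\ref{prop:known}(a) gives the second.
\end{proof}

\begin{lemma}\label{lem:doeblin}
If the law of some $\mu$-circuit on $k$ qubits is not singular with respect to the Haar measure on $\mathrm{PU}(2^k)$, then $\mu$ is gapped.
\end{lemma}
\begin{proof}
The law dominates a measure with a bounded nonzero density $g\geq0$. The convolution $g*g$ is continuous, so it is positive on some ball of a bi-invariant Riemannian metric. The $s$-fold product of a ball is a ball of $s$ times the radius. So $(g*g)^{*s}$ is everywhere positive for some $s$, and by continuity it is at least some $c>0$. Thus $2s$ repetitions of the circuit dominate $c$ times the Haar measure, and have $\lambda_t\leq1-c$ for all $t$.
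\end{proof}

\subsection{The Two-Angle Gate}\label{sect:gate}

\begin{proposition}\label{prop:mu0}
The distribution $\mu_0$ is gapped and branching.
\end{proposition}
\begin{proof}
Conjugation by the gate \eqref{eq:gate} sends $Z_1$ to $X_1$, and sends $X_1$ and $Y_1$ into the span of $Z_1X_2$ and $Y_1X_2$. The same holds with the two qubits exchanged.

For the gadget take four qubits, with gates on $(1,2),(3,4)$ followed by gates on $(1,3),(2,4)$. The string $Z_1$ becomes $X_1$, and then a combination of strings of weight two. The strings $X_1$ and $Y_1$ first become combinations of strings with support $\{1,2\}$. These two qubits then enter different gates, so the weight remains at least two. The other qubits are symmetric, so $\mu_0$ is branching.

The Clifford gate $G_0=(H\otimes H)\mathrm{CZ}$ has some finite order $q$ in $\mathrm{PU}(4)$. Under conjugation by $G_0$,
\[Z_1\mapsto X_1\mapsto Z_1X_2\mapsto Z_2\mapsto X_2.\]
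In a product of $q$ gates on the same pair, set all angles but one to zero. This yields an arbitrary rotation about any of these five strings. By Euler angles and the decomposition into CNOT gates, every element of $\mathrm{PU}(4)$ is a product of boundedly many such rotations. So for some $s$, the smooth map from $2s$ angles to the product of $s$ gates is onto. By Sard's theorem it has a regular point. The law of the product is therefore not singular, and Lemma~\ref{lem:doeblin} applies.
\end{proof}

\begin{remark}
Let $F$ be a polynomial of degree $d\geq1$ in the entries of $G$ and $G^\dagger$, with $\E|F|^2>0$ under $\mu_0$. Then $g=|F|^2$ is a nonnegative trigonometric polynomial of degree at most $2d$ in each angle. By \cite[Section 4.1]{FGZ24}, a nonzero polynomial of this kind in one angle is at most $x$ times its mean with probability $O(d)\,x^{1/(4d)}$. Applying this with $x=\sqrt\eps$ to $\E_\beta[g]$ and to $g(\alpha,\cdot)$ gives
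\[\Pr\big[|F|^2\leq\eps\,\E|F|^2\big]\leq O(d)\,\eps^{1/(8d)}.\]
In \cite{FGZ24} such an inequality is applied to the determinant of the map from differences of an input qubit to differences of an output qubit. Their Proposition~5.4 shows that this determinant is a nonzero polynomial on the unitary group. On the support of $\mu_0$ it vanishes when the other input is maximally mixed, because the map then has rank at most one.
\end{remark}

\section{Contraction Bound}\label{sect:tool}

We prove Theorem~\ref{thm:tool} in four stages. Fix a gapped and branching $\mu$ whose gadget acts on $r$ qubits.

There are absolute constants $f\in\mathbb N$ and $h>0$ such that, for every $m\geq2$, some graph $X$ on $[m]$ is a union of $f$ matchings and has at least $h|S|$ edges leaving each set $S$ with $|S|\leq m/2$ (see \cite{HLW06}). Define
\[\kappa=\max\{r,(f+1)^f\},\qquad\delta_1=2^{-24(\kappa+2)},\qquad\delta=\delta_1/\kappa^2,\qquad\gamma=\frac{\delta}{4+4f/h}.\]
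Choose a constant $0<\eta\leq2^{-8-k}$ so small that
\begin{equation}\label{eq:eta}
2^{f+2}(11\eta)^{\gamma}\leq1/4.
\end{equation}
None of these constants depends on $t$. Let $b=\lceil\log(t^2/\eta)\rceil=\Theta(\log t)$.

Until the end of Proposition~\ref{prop:core}, the system consists of $m$ \emph{bundles} of $b$ qubits each. Here $m$ is a multiple of $r$, and $m\geq m_0$ for a large constant $m_0$ depending only on $\mu$.

\subsection{Permutations and Defects}

The operator space is a tensor product $\mc H$ over the bundles. On one bundle, let $\ket\sigma$ be the unit vector given by the permutation $\sigma\in S_t$ of the copies. Then $\langle\sigma|\tau\rangle=2^{-b|\sigma^{-1}\tau|}$, where $|\pi|$ is $t$ minus the number of cycles of $\pi$. Hence
\begin{equation}\label{eq:gram}
\sum_{\tau\neq\sigma}\langle\sigma|\tau\rangle=\prod_{j=1}^{t-1}(1+j2^{-b})-1\leq t^22^{-b}\leq\eta.
\end{equation}
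For each $\sigma$, the space $\mc H$ is the orthogonal sum over $S\subseteq[m]$ of the spaces
\[\mc H_{\sigma,S}=\bigotimes_{i\in S}\ket\sigma^\perp\otimes\bigotimes_{i\notin S}\C\ket\sigma.\]
We think of $S$ as the set of defects relative to $\sigma$. Let $\Lambda_\sigma$ project onto the sum of these spaces with $|S|\leq\delta m$, and let $\Lambda^+_\sigma$ project onto the sum with $|S|\leq m/4$. Let $L_\sigma$ be the range of $\Lambda_\sigma$, and let $P_L$ be the orthogonal projector onto $L=\sum_\sigma L_\sigma$.

\begin{lemma}\label{lem:orth}
For every $\sigma$ we have $\sum_{\tau\neq\sigma}\|\Lambda_\tau^+\Lambda_\sigma^+\|\leq4^{-m}$.
\end{lemma}
\begin{proof}
If $|S|,|S'|\leq m/4$, then at least $m/2$ bundles lie outside both sets. So the product of the projectors onto $\mc H_{\tau,S'}$ and $\mc H_{\sigma,S}$ has norm at most $\langle\sigma|\tau\rangle^{m/2}$. There are at most $4^m$ pairs of sets. By \eqref{eq:gram}, the sum is at most $4^m\eta^{m/2}\leq4^{-m}$.
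\end{proof}

We will use two facts from linear algebra. First, if $\|T^*T-I\|\leq x<1$, then $TT^*$ is within $x$ of the projector onto the range of $T$. Second, by the Schur test, a block matrix has norm at most $x$ if the norms of its blocks sum to at most $x$ along every row and column.

\subsection{The Filter}

The \emph{filter} runs through the $f$ matchings of $X$. On the two bundles of each edge it applies an independent $\mu$-circuit with $\lambda_t\leq\eta$. By Lemma~\ref{lem:gap} its depth is $O(1)$, independently of $t$ and $m$. Let $\mc F$ be its moment operator.

\begin{lemma}\label{lem:filter}
We have $\|(I-P_L)\mc F\|\leq4^{-m}$.
\end{lemma}
\begin{proof}
Let $V$ map the standard basis vector $e_\sigma$ of $\C^{S_t}$ to $\ket\sigma$. By \eqref{eq:gram}, $\|V^*V-I\|\leq\eta$. So $\|V\|\leq2$, and the isometry $\hat V=V(V^*V)^{-1/2}$ satisfies $\|V-\hat V\|\leq\eta$. Put $\ket{\hat\sigma}=\hat Ve_\sigma$. For maps $A,B$ defined on $\C^{S_t}$, let $A\odot B$ send $e_\sigma$ to $Ae_\sigma\otimes Be_\sigma$. This is a restriction of $A\otimes B$, so $\|A\odot B\|\leq\|A\|\|B\|$.

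On the two bundles of an edge $e$, define the projector
\[\hat P_e=(\hat V\odot\hat V)(\hat V\odot\hat V)^*=\sum_\sigma\ket{\hat\sigma}\bra{\hat\sigma}\otimes\ket{\hat\sigma}\bra{\hat\sigma}.\]
These projectors commute, because the vectors $\ket{\hat\sigma}$ are orthonormal. The Haar projector $\Pi_e$ projects onto the range of $V\odot V$, so by \eqref{eq:gram} it is within $\eta$ of $(V\odot V)(V\odot V)^*$. Also $\|V\odot V\|\leq2$ and $\|V\odot V-\hat V\odot\hat V\|\leq3\eta$. It follows that $\|\Pi_e-\hat P_e\|\leq10\eta$. The circuit on $e$ thus has moment operator $\hat P_e+E_e$, where $E_e$ acts on the bundles of $e$ and $\|E_e\|\leq11\eta$.

Expand $\mc F=\sum_J\mc F_J$, where $J$ is the set of edges at which the factor $E_e$ is chosen. There are at most $2^{fm}$ terms, and $\|\mc F_J\|\leq(11\eta)^{|J|}\leq1$. By \eqref{eq:eta} it suffices to prove that, for every $J$,
\begin{equation}\label{eq:term}
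\|(I-P_L)\mc F_J\|\leq4^m(11\eta)^{\gamma m}.
\end{equation}
This is immediate when $|J|>\gamma m$, so assume $|J|\leq\gamma m$.

Delete from $X$ the at most $2\gamma m$ endpoints of the edges in $J$. Every edge leaving a remaining component ends at a deleted vertex. By expansion, the components of size at most $m/2$ have total size at most $2\gamma mf/h$. The other remaining vertices therefore form a single component $K$, with
\[|K|\geq m-2\gamma m(1+f/h)=(1-\delta/2)m.\]
For an edge $e$ inside $K$, the projector $\hat P_e$ is a factor of $\mc F_J$ and commutes with all the other factors. Since $K$ is connected, the product of these projectors is $\hat V_K\hat V_K^*\otimes I$, where $\hat V_K=\hat V^{\odot K}$. Hence
\[\|(I-P_L)\mc F_J\|\leq\|(I-P_L)(\hat V_K\otimes I)\|.\]

Substitute $\hat V=V+(\hat V-V)$ in $\hat V_K$ and expand. A term with at most $\delta m/2$ factors $\hat V-V$ sends each $e_\sigma\otimes v$ to a vector that has the factor $\ket\sigma$ on at least $(1-\delta)m$ bundles. Its range lies in $L$, so it contributes nothing. There are at most $2^m$ other terms, each of norm at most $2^m\eta^{\delta m/2}$. As $\gamma\leq\delta/2$, this proves \eqref{eq:term}.
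\end{proof}

\subsection{Trails}

The \emph{branching step} splits the bundles into $m/r$ groups of size $r$. For each group and each position $a\in[b]$, it applies an independent gadget to the $a$-th qubits of the $r$ bundles.

Call a pair $(S,S')$ of subsets of $[m]$ \emph{allowed}
\begin{itemize}
\item for the filter, if every vertex of either set is within distance $f$ in $X$ of the other set;
\item for the branching step, if every group $g$ either misses both sets, or meets both and satisfies $|S\cap g|+|S'\cap g|\geq3$.
\end{itemize}
In both cases $|S'|\leq\kappa|S|$ and $|S|\leq\kappa|S'|$.

\begin{lemma}\label{lem:allowed}
For either step and any $\sigma$, the block of the moment operator from $\mc H_{\sigma,S}$ to $\mc H_{\sigma,S'}$ vanishes unless $(S,S')$ is allowed.
\end{lemma}
\begin{proof}
A unitary on the bundles of an edge $e$ acts on $\mc H$ by fixing $\ket\sigma\otimes\ket\sigma$ and preserving its orthogonal complement. It therefore changes the defect set only inside $e$, and preserves whether that set meets $e$. Applying this to the $f$ matchings proves the claim for the filter.

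For the branching step, first let $\sigma$ be the identity. Then $\mc H_{\sigma,S}$ is spanned by the products $P_1\otimes\cdots\otimes P_t$ of Pauli strings whose supports together meet exactly the bundles in $S$. Fix the gates. A matrix element between two such products factors, over copies and gadgets $B$, into terms $2^{-r}\Tr[P'BPB^\dagger]$. Almost surely, such a term is nonzero only if $P=P'=I$, or if neither is $I$ and their weights sum to at least three. The qubits of a gadget lie in distinct bundles of one group, so the claim follows.

For general $\sigma$, left multiplication by the permutation operator of $\sigma$ is a unitary on $\mc H$. It factors over the bundles, commutes with every moment operator, and maps $\mc H_{\mathrm{id},S}$ onto $\mc H_{\sigma,S}$. This reduces the claim to the first case.
\end{proof}

Let $\ell=\lceil40\log m\rceil$. Consider $2\ell$ steps, where odd steps are branching steps and even steps are filters. In step $j$ we relabel the bundles by a permutation $\pi_j$ of $[m]$. This only changes where the gates are placed. A \emph{trail} is a sequence of sets $S_0,\ldots,S_{2\ell}$ such that $(\pi_j^{-1}S_{j-1},\pi_j^{-1}S_j)$ is allowed for step $j$, for every $j$. It is \emph{thin} if $1\leq|S_j|\leq\delta_1m$ for all $j$.

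\begin{lemma}\label{lem:trail}
If $\pi_1,\ldots,\pi_{2\ell}$ are independent and uniform, then with probability $1-O(m^{-1/16})$ there is no thin trail.
\end{lemma}
\begin{proof}
Put $\phi(w)=w\log(m/w)$. For integers $1\leq w\leq\delta_1m$ we have
\begin{equation}\label{eq:phi}
\binom mw\geq2^{\phi(w)},\qquad\log m\leq\phi(w)\leq m,\qquad\phi(w)\geq24(\kappa+2)w.
\end{equation}
We also use the bound $\sum_{i\leq u}\binom mi\leq(em/u)^u$, valid for real $0<u\leq m$.

Let $N_j(w,w')$ count the allowed pairs of sizes $w,w'$ for step $j$. For a filter, either set of the pair leaves at most $2^{\kappa w}$ or $2^{\kappa w'}$ choices for the other. The geometric mean of the two resulting bounds gives
\[\log N_j(w,w')\leq\tfrac12\big(\phi(w)+\phi(w')\big)+(\kappa+2)(w+w').\]
For a branching step, at most $u=(w+w')/3$ groups are met. So $N_j(w,w')\leq(em/u)^u4^{ru}$, and
\[\log N_j(w,w')\leq\tfrac13\big(\phi(w)+\phi(w')\big)+(\kappa+2)(w+w').\]
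By \eqref{eq:phi}, the last term in each bound is at most $(\phi(w)+\phi(w'))/24$.

Fix $1\leq s\leq\ell$ and sizes $1\leq w_j\leq\delta_1m$ for $|j-\ell|\leq s$. Write
\[\Sigma_s=\sum_{|j-\ell|\leq s}\phi(w_j),\qquad\partial_s=\Sigma_s-\Sigma_{s-1}=\phi(w_{\ell-s})+\phi(w_{\ell+s}).\]
A segment $S_{\ell-s},\ldots,S_{\ell+s}$ is specified by one allowed pair for each of its steps, subject to consecutive pairs matching after relabeling. The permutations $\pi_{j+1}^{-1}\pi_j$ are independent and uniform. So the expected number of segments with these sizes is
\[\prod_{j=\ell-s+1}^{\ell+s}N_j(w_{j-1},w_j)\prod_{|j-\ell|<s}\binom m{w_j}^{-1}\leq2^{\partial_s-\Sigma_{s-1}/12}.\]
Here we used that each interior index is adjacent to one step of each type, and that $\frac12+\frac13+\frac2{24}-1=-\frac1{12}$.

Call the segment \emph{slow} if $\partial_s\leq\Sigma_{s-1}/25$. For such sizes the last bound is at most $2^{-\Sigma_s/24}$. By \eqref{eq:phi} we have $\phi(w)/24\geq w+(\log m)/48$, so $\sum_w2^{-\phi(w)/24}\leq m^{-1/48}$. Summing over sizes and over $s$, a slow segment exists with probability at most
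\[\sum_{s\geq1}m^{-(2s+1)/48}=O(m^{-1/16}).\]

Finally, suppose that a thin trail has no slow segment centered at $\ell$. Then $\Sigma_s>\frac{26}{25}\Sigma_{s-1}$ for every $s$, so $\Sigma_\ell>(26/25)^\ell\geq m^2$. For large $m$ this contradicts $\Sigma_\ell\leq(2\ell+1)m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tool}}

\begin{proposition}\label{prop:core}
Some $\mu$-circuit on the $m$ bundles has depth $O(\log m)$ and $\lambda_t\leq2^{-m}$.
\end{proposition}
\begin{proof}
Fix permutations with no thin trail. The circuit is one filter followed by the $2\ell$ steps. Its moment operator is $\M=\mc R_\ell\cdots\mc R_1\mc F$, where $\mc R_j$ is the moment operator of steps $2j-1$ and $2j$. Put $\xi=4^{-m}$.

Let $T:\bigoplus_\sigma L_\sigma\to\mc H$ add up the components of a vector in the external orthogonal sum. By Lemma~\ref{lem:orth} and the Schur test, $\|T^*T-I\|\leq\xi$. Hence $\|T\|\leq2$ and $\|TT^*-P_L\|\leq\xi$. Each $\mc R_j$ ends with a filter, and $L$ is invariant under relabeling. So Lemma~\ref{lem:filter} gives
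\begin{equation}\label{eq:close}
\|(I-TT^*)\mc F\|\leq2\xi,\qquad\|(I-TT^*)\mc R_j\|\leq2\xi.
\end{equation}

Let $\mc D_j=\bigoplus_\sigma\Lambda_\sigma\mc R_j\Lambda_\sigma$, which is the block diagonal part of $T^*\mc R_jT$. By Lemma~\ref{lem:allowed} and $\kappa^2\delta\leq1/4$, we have $\mc R_j\Lambda_\sigma=\Lambda_\sigma^+\mc R_j\Lambda_\sigma$. The off-diagonal block $\Lambda_\tau\mc R_j\Lambda_\sigma$ thus has norm at most $\|\Lambda_\tau^+\Lambda_\sigma^+\|$, and Lemma~\ref{lem:orth} gives $\|T^*\mc R_jT-\mc D_j\|\leq\xi$. Together with \eqref{eq:close}, this yields
\[\|\mc R_jT-T\mc D_j\|\leq6\xi.\]
All the $\mc R_j$ and $\mc D_j$ are contractions, so telescoping gives
\begin{equation}\label{eq:tele}
\|\M-T\mc D_\ell\cdots\mc D_1T^*\mc F\|\leq(12\ell+2)\xi.
\end{equation}

Expand the $\sigma$-block of $\mc D_\ell\cdots\mc D_1$ by inserting the decomposition into the spaces $\mc H_{\sigma,S}$ before and after every step. By Lemma~\ref{lem:allowed}, each nonzero term follows a trail whose sets have size at most $\kappa\delta m\leq\delta_1m$. The sets of a trail are all empty or all nonempty. There is no thin trail, so only the empty trail contributes. Therefore
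\[T\mc D_\ell\cdots\mc D_1T^*=\sum_\sigma\big(\ket\sigma\bra\sigma\big)^{\otimes m}.\]
This operator vanishes on the range of $I-\Pi$, and $\mc F$ preserves that range. By \eqref{eq:tele},
\[\|\M(I-\Pi)\|\leq(12\ell+2)4^{-m}\leq2^{-m}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
Let $m$ be the largest multiple of $r$ with $mb\leq N$. If $m<m_0$, then $N/\log t=O(1)$ and Lemma~\ref{lem:gap} suffices.

Otherwise, apply the circuit of Proposition~\ref{prop:core} to the first $mb$ qubits, and then an independent copy to the last $mb$ qubits. The two sets share at least $(m-r)b$ qubits. By Proposition~\ref{prop:known}(b) and Lemma~\ref{lem:basic}, the result has
\[\lambda_t\leq2\cdot2^{-m}+c_0t^22^{-(m-r)b}\leq2^{-m/2},\]
provided $m_0$ is large. Since $m=\Theta(N/\log t)$, a constant number of repetitions finishes the proof.
\end{proof}

\section{Designs with Relative Error}\label{sect:rel}

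We now prove Theorem~\ref{thm:main} for any gapped and branching $\mu$ and $n\geq k$. By Proposition~\ref{prop:mu0}, this includes $\mu_0$. We use Haagerup's Cauchy--Schwarz inequality for the operator norm (see \cite[Chapter 7]{Pis03}): for finite families of matrices,
\begin{equation}\label{eq:haagerup}
\Big\|\sum_aA_a\otimes\overline{B_a}\Big\|^2\leq\Big\|\sum_aA_a\otimes\overline{A_a}\Big\|\,\Big\|\sum_aB_a\otimes\overline{B_a}\Big\|.
\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $U_1,W,U_2$ be independent random unitaries on $N$ qubits, where $2^N\geq4t^2$. If $\M_{U_1}\preceq K\Pi$ and $\M_{U_2}\preceq K\Pi$, then $U_2WU_1$ has relative error $2K\lambda_t(W)$.
\end{lemma}
\begin{proof}
In this proof we use the unnormalized trace inner product, which does not change the norms of maps. Let $J(\Psi)=\sum_{x,y}\Psi(\ket x\bra y)\otimes\ket x\bra y$ be the Choi matrix of $\Psi$. The map $Y\mapsto A\,\Tr[B^\dagger Y]$ has Choi matrix $A\otimes\overline B$. Write $\M_i=\M_{U_i}$ and
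\[\Delta=\M_{U_2WU_1}-\Pi=\M_2(\M_W-\Pi)\M_1.\]

Let $O$ be a unitary map on the space of operators, sending an orthonormal basis $(v_a)$ to an orthonormal basis $(u_a)$. Then
\[J(\M_2O\M_1)=\sum_a\M_2(u_a)\otimes\overline{\M_1^*(v_a)}.\]
By \eqref{eq:haagerup}, its squared norm is at most $\|J(\M_2\M_2^*)\|\,\|J(\M_1^*\M_1)\|$. We have $0\preceq\M_2\M_2^*\preceq K\Pi\M_2^*=K\Pi$, and likewise for $\M_1^*\M_1$. So $\|J(\M_2O\M_1)\|\leq K\|J(\Pi)\|$. Every contraction is the average of two unitaries, and hence
\[\|J(\Delta)\|\leq K\lambda_t(W)\,\|J(\Pi)\|.\]

The Hermitian matrix $J(\Delta)$ is supported on the span of the vectorized operators $U^{\otimes t}$, which is the support of $J(\Pi)$. Let $d=2^N$. By Schur--Weyl duality and the hook-content formula, the nonzero eigenvalues of $J(\Pi)$ are
\[\frac{t!}{\prod_{(i,j)\in\nu}(d+j-i)},\]
where $\nu$ runs over the Young diagrams with $t$ boxes. Any two of them have ratio at most $\big(\frac{d+t}{d-t}\big)^t\leq e^{2/3}<2$. It follows that $\pm J(\Delta)\leq2K\lambda_t(W)J(\Pi)$, which is the claim.
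\end{proof}

\begin{proposition}\label{prop:block}
For $N\geq k$ and $t\geq2$, some $\mu$-circuit on $N$ qubits of depth $O(t\log t+\log(2+N/\log t))$ is a $t$-design with relative error $2^{-N/\log t}$.
\end{proposition}
\begin{proof}
Let $b_1=k+\lceil\log(2c_0t^2)\rceil$. If $N<2b_1$, then $N=O(\log t)$ and Lemma~\ref{lem:gap} suffices.

Otherwise, split the qubits into $m\leq N/(2\log t)$ patches, $m\geq2$, with sizes between $b_1$ and $2b_1$. By Lemma~\ref{lem:gap}, a pair of patches carries a design of relative error $1/2$ and depth $O(t\log t)$. Lemma~\ref{lem:glue} with $\zeta=1/2$ then gives a circuit $U$ of depth $O(t\log t)$ with
\[\M_U\preceq(3/2)^{2m}\Pi\preceq2^{N/\log t}\Pi.\]
Let $U_1,U_2$ be independent copies of $U$, and let $W$ consist of three repetitions of the circuit in Theorem~\ref{thm:tool}. By Lemma~\ref{lem:sandwich}, $U_2WU_1$ has relative error at most $2\cdot2^{-2N/\log t}\leq2^{-N/\log t}$.
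\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta=\eps/(4n)$ and $b_2=k+\lceil\log t\cdot\log(4c_0/\zeta)\rceil$. Then $c_0t^22^{-b_2}\leq\zeta$ and $b_2/\log t=O(\log(n/\eps))$. On at most $4b_2$ qubits, the circuit of Proposition~\ref{prop:block} thus has depth $O(t\log t+\log\log(n/\eps))$.

If $n<2b_2$, use that circuit on all $n$ qubits. Its error is $2^{-n/\log t}\leq\eps$. Otherwise, split the qubits into at least two patches with sizes between $b_2$ and $2b_2$. On a pair of patches, Proposition~\ref{prop:block} gives relative error at most $\zeta$. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\section{Applications}

\subsection{The Dichotomy}\label{sect:dich}

We begin with the lower bounds. Part (a) below is a case of a result in \cite{CSBH25}. We include it because one test proves both parts.

\begin{proposition}\label{prop:lower}
Let $\mc C$ be an $n$-qubit circuit of independent $k$-qubit gates, not necessarily identically distributed, on a fixed architecture of depth $D$. Suppose that $\mc C$ is a $2$-design with diamond-norm error $\eps$, where $2^{-n}\leq\eps\leq1/2$ and $n$ is large.
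\begin{enumerate}[(a)]
\item We have $D=\Omega_k(\log\log(n/\eps))$.
\item Suppose that the law of every gate $G$ is invariant under right multiplication by single-qubit unitaries, and that $\E[p(G,P)]\geq p>0$ for all $P$ of weight one. Then $D=\Omega_{k,p}(\log(n/\eps))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\psi$ be the output state on input $\ket{0^n}$, let $\omega=\E[\psi^{\otimes2}]$, and let $\omega_0$ be the Haar counterpart of $\omega$. Then $\|\omega-\omega_0\|_1\leq\eps$. Let $F_A$ swap the two copies of the qubits in $A$. We have $\Tr[\omega F_A]=\E\,\Tr[\psi_A^2]$ and
\begin{equation}\label{eq:purity}
2^{-|A|}\leq\Tr[\omega_0F_A]=\frac{2^{|A|}+2^{n-|A|}}{2^n+1}\leq2^{-|A|}+2^{|A|-n}.
\end{equation}

Let $R_i$ be the forward lightcone of input $i$. It contains $i$ and has size at most $q=k^D$. For sets $A_i\subseteq R_i$, put $W=\frac1n\sum_iF_{A_i}$ and $\Delta=\Tr[(\omega-\omega_0)W]$. We claim that
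\begin{equation}\label{eq:test}
\Delta\leq\eps,\qquad\text{and}\qquad\Delta\leq8n^{-1/4}\ \text{ if }q\leq n^{1/8}.
\end{equation}
The first bound follows from $\|W\|\leq1$.

For the second, note that for each $i$ there are at most $q^4$ indices $j$ for which the backward lightcones of $R_i$ and $R_j$ intersect. For any other $j$, the state on $A_i\cup A_j$ is a product of two independent states. Then $F_{A_i}$ and $F_{A_j}$ have covariance zero in $\omega$, and by \eqref{eq:purity} covariance at most $2^{2q-n}$ in $\omega_0$. So in both states $W$ has variance at most $q^4/n+2^{2q-n}\leq2n^{-1/2}$. If $\Delta>8n^{-1/4}$, measure $W$ and compare the outcome with the midpoint of the two means. By Chebyshev's inequality this identifies the state with error at most $1/8$, contradicting $\eps\leq1/2$. This proves \eqref{eq:test}.

(a) If $q>n^{1/8}$, then $D=\Omega_k(\log n)$, which suffices since $\eps\geq2^{-n}$. Otherwise take $A_i=R_i$. The traceless involution $\mc CZ_i\mc C^\dagger$ is supported on $R_i$ and stabilizes $\psi$. So $\psi_{R_i}$ has rank at most $2^{|R_i|-1}$ and purity at least $2^{1-|R_i|}$. By \eqref{eq:purity}, $\Delta\geq2^{-q}-2^{q-n}\geq2^{-q-1}$. Now \eqref{eq:test} gives $k^D=\Omega(\log(n/\eps))$.

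(b) Let $c_P$ be the expectation value of the Pauli string $P$ in the current state. A layer replaces $c_{P'}$ by $\sum_Pa_{P'P}c_P$, where the matrix $a$ is independent of $c$. If $P\neq\tilde P$, then $\E[a_{P'P}a_{P'\tilde P}]=0$. Indeed, the product vanishes if the two strings differ on an idle qubit. Otherwise they differ on some gate, and right multiplication of that gate by a suitable Pauli string flips the sign of the product.

It follows that the sum of $\E[c_P^2]$ over strings of weight one retains at least a fraction $p$ of its value in each layer. Initially the sum is $n$. Take $A_i=\{i\}$. Since $\Tr[\psi_i^2]=\frac12(1+c_{X_i}^2+c_{Y_i}^2+c_{Z_i}^2)$, we obtain
\[\Delta\geq p^D/2-2^{1-n}.\]
By \eqref{eq:test} we have $p^D\leq6\eps$, and either $k^D>n^{1/8}$ or $p^D\leq20n^{-1/4}$. Together these prove (b).
\end{proof}

\begin{lemma}\label{lem:universal}
Every locally invariant, universal distribution is gapped.
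\end{lemma}
\begin{proof}
Let $\mathfrak l\subseteq\mathfrak{su}(2^k)$ be the Lie algebra of products of single-qubit unitaries. As $\mathfrak{su}(2^k)$ is simple, finitely many conjugates of $\mathfrak l$ span it. Spanning is an open condition on the conjugating elements.

A closed subsemigroup of a compact group is a group, so products of elements of the support of $\mu$ are dense. We can thus find $G_1,\ldots,G_s$ in the support whose partial products come arbitrarily close to any prescribed finite list of elements. For a suitable such sequence, the map
\[(K_1,\ldots,K_s)\mapsto G_sK_s\cdots G_1K_1,\]
where each $K_j$ is a product of single-qubit unitaries, has surjective differential at the identity. This remains true for nearby sequences, so it holds with positive probability for independent $G_j\sim\mu$.

On that event, the product has a nonsingular law when the $K_j$ are Haar random. Since $G_jK_j\sim\mu$, the law of a product of $s$ gates is not carried by a null set. Lemma~\ref{lem:doeblin} applies.
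\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The lower bounds are Proposition~\ref{prop:lower}, and $\mu$ is gapped by Lemma~\ref{lem:universal}.

For the logarithmic upper bound, put $\zeta=\eps/(4n)$ and $b=k+\lceil\log(c_0t^2/\zeta)\rceil$. If $n<2b$, apply Lemma~\ref{lem:gap} directly. Otherwise combine it with Lemma~\ref{lem:glue}, using patches with sizes between $b$ and $2b$.

If $p(\mu)=0$, a single gate is a gadget, so Section~\ref{sect:rel} applies to $\mu$. Take the design with error $\max\{\eps,2^{-n/\log t}\}$ and repeat it $\lceil\log t\rceil$ times. By Lemma~\ref{lem:basic}, the error is at most $\eps$.

Now let $k=2$. The average of $p(G,P)$ over $P\in\{X_1,Y_1,Z_1\}$ is unchanged by single-qubit unitaries on either side of $G$. By the canonical decomposition of two-qubit gates \cite{KC01}, we may assume that $G=e^{i(\theta_1XX+\theta_2YY+\theta_3ZZ)}$. The weight-one part of $GX_1G^\dagger$ is
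\[\cos2\theta_2\cos2\theta_3\,X_1+\sin2\theta_2\sin2\theta_3\,X_2.\]
With $x_j=\cos4\theta_j$, this gives $p(G,X_1)=(1+x_2x_3)/2$, and similarly for $Y_1$ and $Z_1$. The average is
\begin{equation}\label{eq:third}
\frac12+\frac{x_1x_2+x_2x_3+x_3x_1}6\geq\frac13,
\end{equation}
because a multilinear function on $[-1,1]^3$ attains its minimum at a vertex. The second qubit is symmetric.

For $k=3$, the Haar measure has $p(\mu)>0$. For the other case, let $B$ be the ring of CNOT gates $1\to2$, $2\to3$, $3\to1$. It acts on basis states by the linear map $A$ over $\mathbb F_2$ with
\[A(x,y,z)=(y+z,\ x+y,\ x+y+z),\qquad A^{-1}(u,v,w)=(u+w,\ u+v+w,\ v+w).\]
Conjugation by $B$ transforms the $X$-part of a Pauli string by $A$ and the $Z$-part by $(A^{-1})^{\mathsf T}$. Every column of these two matrices has weight at least two, so $p(B,P)=0$ for all $P$ of weight one.

Multiply $B$ on both sides by independent Haar random single-qubit gates and uniform qubit permutations. This gives a locally invariant $\mu$ with $p(\mu)=0$. Its support generates all single-qubit gates, all qubit permutations, and the gates $Be^{i\theta X_1}B^\dagger=e^{i\theta X_2X_3}$. Hence $\mu$ is universal.
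\end{proof}

\begin{remark}
Inequality \eqref{eq:third} holds for every two-qubit gate. So any circuit of independent two-qubit gates satisfies the hypotheses on the gates in Proposition~\ref{prop:lower}(b), with $p=1/3$, once Haar random single-qubit gates are inserted before each gate. In particular, for fixed $t$ and $\eps$ and large $n$, the circuit of Theorem~\ref{thm:main} is no longer a $1/2$-approximate $2$-design after this insertion.
\end{remark}

\subsection{Influence}

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
Take Theorem~\ref{thm:main} with $t=2$ and $\eps=2^{-n}$, and repeat the circuit three times. With $d=2^n$, this gives a $2$-design $\mc C$ of depth $O(\log n)$ and relative error $d^{-3}$.

Let $i$ and $j$ be the chosen input and output qubits, and let $\tau$ be the state of the other inputs. On differences of states, $\Phi_{\mc C}$ acts in the Pauli basis by the $3\times3$ matrix
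\[M_{P'P}=\Tr[P'_j\,\mc CA_P\,\mc C^\dagger],\qquad A_P=\tfrac12P_i\otimes\tau.\]
Both $P'_j$ and $A_P$ are traceless. So for a Haar random unitary in place of $\mc C$, the mean of $M_{P'P}^2$ is
\[\frac{\Tr[(P'_j)^2]\,\Tr[A_P^2]}{d^2-1}=\frac{d\,\Tr[\tau^2]}{2(d^2-1)}\in[d^{-2},d^{-1}].\]
As $\|A_P\|_1=1$, the mean under $\mc C$ differs from this by at most $d^{-3}$. Therefore $0<\E\FrN M^2\leq18/d$.

The function $\FrN M^2$ is a trigonometric polynomial in the angles of the gates. Its mean is positive, so it is almost surely nonzero. By Markov's inequality, $\FrN M\leq d^{-1/4}$ with probability at least $1-18d^{-1/2}$. Finally, $\FrN{\Phi_{\mc C}(\rho)-\Phi_{\mc C}(\rho')}\leq\FrN M\FrN{\rho-\rho'}$.
\end{proof}

\subsection{Two Kinds of Gates}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \cite[Theorem 2]{Li26}, if $N'$ exceeds an absolute constant and $2\leq t\leq2^{N'}$, then the Haar random brickwork circuit on $N'$ qubits has relative error $1/2$ at depth $O(t+\log N')$. Enlarge $c_0$ so that $2b_1$ exceeds this constant, where $b_1$ is as in Proposition~\ref{prop:block}. In that proposition, use these circuits on the pairs of patches. The circuits $U_1$ and $U_2$ then have depth $O(t)$.

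The only other source of the term $t\log t$ is the case $N<2b_1$. This case does not arise in the proof of Theorem~\ref{thm:main}, because $b_2\geq b_1$ and $n\geq C\log t\geq2b_1$.
\end{proof}

\end{document}
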